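# Approximating a Specific Pareto Optimum: Two Objectives, Three Objectives, and Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an approximate Pareto set allows one to find a solution that approximates a Pareto-optimal solution of prescribed quality. This task is the approximate specific-optimum notion of Glaßer, Reitwießner, Schmitz, and Witek. Its exact version reduces by binary search to finding any solution of the prescribed quality.

Let the number of objectives be fixed. Given an $\alpha$-approximate Pareto set with $m$ members, we achieve in polynomial time the ratio $\alpha^3$ for two objectives and $\alpha^{O(\log m)}$ in general. A randomized algorithm achieves $\alpha^{O(\log m/\log\log m)}$ with any fixed error probability.

From three objectives on, both exponents have the optimal order unless NP ⊆ BPP. We show this for the minimum $K$-spanning tree problem, whose Pareto set has a constant-factor approximation. On instances of length $n$, a specific optimum is approximable within $n^{O(1)}$, and some ratio $n^{\varepsilon}$ is NP-hard. The best randomized ratio is $n^{\Theta(1/\log\log n)}$, unless NP ⊆ BPP. In particular, if P ≠ NP, then randomization improves the approximation ratio for this task.

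## 1 Introduction

A network designer who weighs cost against delay and risk usually has a target for each of the three. A proposed design should meet these targets. It should also be Pareto optimal, so that no criterion can be improved for free. If the underlying problem is NP-hard, both demands have to be relaxed by an approximation factor.

The standard tool is the *$\alpha$-Pareto set*, which contains for every solution a member that is worse by at most the factor $\alpha$ in each objective. Papadimitriou and Yannakakis [PY00] show that computing such a set is essentially equivalent to meeting targets approximately. This settles the first demand, but not the second. Suppose that we minimize and that the solution values are $(2,M)$, $(4,1)$, and $(2,1)$. The first two form a 2-Pareto set, and neither dominates the other. Yet $(2,M)$ is off by the factor $M$ from the only optimum, which may be hard to find. Every optimum is approximated by a member, but a member need not approximate an optimum.

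Glaßer, Reitwießner, Schmitz, and Witek [GRSW10] formalize the first demand as the *dominating-solution notion* D and both demands together as the *specific-optimum notion* S. They prove that the exact versions are polynomial-time equivalent. For the approximate versions they reduce D to S, but their diagram of implications [GRSW10, Figure 2] has no arrow that ends in S. We study the converse direction:

*How well can a specific optimum be approximated if the Pareto set can be approximated?*

We know of no earlier general bound for this question. Fleszar et al. [FGL+12] continue the study of the exact notions. Büsing et al. [BGMS12] select one member of an approximate Pareto set, with a guarantee on a scalarized objective. Herzel et al. [HBR+19] and Bazgan et al. [BHR+24] make the approximation exact in some objectives, which again is a guarantee for each optimum and not for each member. Closest in spirit is the work of Vassilvitskii and Yannakakis [VY05] on approximate Pareto sets of nearly minimum size. They also exploit solutions that an approximate routine cannot detect, and they also find a difference between two and three objectives. Their obstacle disappears when the ratio is raised to a constant power, whereas ours does not. Our results are as follows (cf. Table 1).

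*Deterministic Selection* (Section 3): From an $\alpha$-Pareto set with $m$ members we obtain the ratio $\alpha^3$ for two objectives and $\alpha^{k\lceil\log m\rceil+1}$ for $k$ objectives. Hence fully polynomial approximation schemes carry over from the Pareto set to specific optima.

*Randomized Selection* (Section 4): For fixed $k$ and fixed error probability, randomization lowers the exponent to $O(\log m/\log\log m)$.

*Hardness of Selection* (Section 5): For $k\ge3$ we prove lower bounds of the same orders, assuming P ≠ NP and NP ⊈ BPP, respectively. They hold for the minimum $K$-spanning tree problem, one of the examples in [GRSW10, Table 2]. For this problem and any constant ratio, it is also NP-hard to compute an approximate Pareto set in which every member approximates an optimum. For another 3-objective problem, the Pareto set has a polynomial-time approximation scheme, while every constant ratio for specific optima is NP-hard.

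| Setting | Ratio from an $\alpha$-Pareto set of size $m$ | Best ratio for $K$-spanning trees | Lower bound assumes |
|---|---|---|---|
| $k=2$ | $\alpha^3$ | at most $65$ | – |
| $k\ge3$, deterministic | $\alpha^{O(\log m)}$ | $n^{\Theta(1)}$ | P ≠ NP |
| $k\ge3$, error probability $1/3$ | $\alpha^{O(\log m/\log\log m)}$ | $n^{\Theta(1/\log\log n)}$ | NP ⊈ BPP |

Table 1: Polynomial-time approximability of a specific optimum for a fixed number $k$ of objectives. Here $n$ is the length of the instance, with numbers in binary.

The difference between the last two rows is compatible with P = BPP. We have no efficient test of whether an output is valid, so neither probability amplification nor the usual derandomization applies. Randomness is known to help for search problems that are based on Kolmogorov complexity [BZ13, ABK24]. Here the effect occurs in network design.

## 2 Preliminaries

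We use the framework of [GRSW10]. Throughout, $k\ge2$ is fixed and logarithms are to base 2. A *$k$-objective problem* $\mathcal O=(S,f,\leftarrow)$ assigns to each instance $x$ a set $S^x$ of solutions, which have polynomial length and are recognizable in polynomial time. Each solution $s$ has a polynomial-time computable value $f(s)\in\mathbb N^k$. Each objective is either minimized or maximized.

For $\gamma\ge1$ and $p,q\in\mathbb N^k$, the relation $p\overset{\gamma}{\leftarrow}q$ means that $p_j\le\gamma q_j$ for all minimized objectives $j$ and $\gamma p_j\ge q_j$ for all maximized ones. We omit $\gamma$ if $\gamma=1$, and we let solutions stand for their values. We say that $s$ *dominates* $t$ if $s\leftarrow t$ and $f(s)\ne f(t)$. Solutions that are not dominated are *optimal*.

A set $E\subseteq S^x$ is a *$\gamma$-Pareto set* if for every $t\in S^x$ some $e\in E$ satisfies $e\overset{\gamma}{\leftarrow}t$. We call it *clean* if, in addition, for every $e\in E$ some optimal $t$ satisfies $e\overset{\gamma}{\leftarrow}t$.

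The notion $\mathrm E^\gamma$-$\mathcal O$ asks for a $\gamma$-Pareto set. The following notions take as input an instance $x$ and a cost vector $c\in\mathbb N^k$. In each of them, if no solution satisfies $s\leftarrow c$, then reporting this fact is also a valid output.

- $\mathrm D^\gamma$-$\mathcal O$, **dominating-solution notion.** Output some $s\in S^x$ with $s\overset{\gamma}{\leftarrow}c$.
- $\mathrm S^\gamma$-$\mathcal O$, **specific-optimum notion.** Output some $s\in S^x$ with $s\overset{\gamma}{\leftarrow}t\overset{\gamma}{\leftarrow}c$ for some optimal $t$.
- $\mathrm J^\gamma$-$\mathcal O$, **joint notion.** Output some $s\in S^x$ with $s\overset{\gamma}{\leftarrow}c$ and $s\overset{\gamma}{\leftarrow}t$ for some optimal $t$.

The last notion is not in [GRSW10]. We introduce it to strengthen the lower bounds: a valid output for $\mathrm S^\gamma$-$\mathcal O$ is valid for $\mathrm J^{\gamma^2}$-$\mathcal O$, and a clean $\gamma$-Pareto set solves $\mathrm J^\gamma$-$\mathcal O$ for every $c$.

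The ratio $\gamma$ may depend on $x$. A notion is NP-*hard* if SAT can be decided in deterministic polynomial time with any oracle that always returns valid outputs. It is *solvable in randomized polynomial time* if some polynomial-time algorithm returns, on each input, a valid output with probability at least $2/3$.

**Theorem 2.1** ([PY00], [GRSW10, Theorem 5.1 and Corollary 5.6])**.** *Let $\alpha\ge1$ and $\varepsilon>0$ be constants.*

1. *If $\mathrm D^\alpha$-$\mathcal O$ is polynomial-time solvable, then so is $\mathrm E^{\alpha(1+\varepsilon)}$-$\mathcal O$.*
2. *If all objectives are minimized and their nonnegative weighted sums can be $\alpha$-approximated in polynomial time, then $\mathrm D^{k\alpha}$-$\mathcal O$ is polynomial-time solvable.*

**Definition 2.2** ($k$-Objective Minimum $K$-Spanning Tree)**.** *An instance of $k$-KST consists of a graph with edge labels in $\mathbb N^k$ and a number $K$. The solutions are the subtrees with at least $K$ vertices. The value of a subtree is the sum of its labels, and all objectives are minimized.*

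Garg [Gar05] gives a 2-approximation for a single objective. By Theorem 2.1, $\mathrm D^{2k}$ and $\mathrm E^{2k+\varepsilon}$ are polynomial-time solvable for $k$-KST.

In Sections 3 and 4 we are given a rational $\alpha>1$, an $\alpha$-Pareto set $E$ with its values, and a cost vector $c$. The algorithms use nothing else, and their running time is polynomial in the length of these data. We write $s\preceq^r t$ for $s\overset{\alpha^r}{\leftarrow}t$, and $s\preceq^r_j t$ for the same condition in objective $j$ alone. Exponents add along chains.

Every algorithm first looks for some $e_0\in E$ with $e_0\preceq^1c$. If there is none, then no solution satisfies $s\leftarrow c$, and the algorithm reports this. So we assume that $e_0$ exists.

For $e\in E$ let $N(e)=\{v\in E\mid v\preceq^1e\}$, and let $g_j(e)$ be a member of $N(e)$ that is best in objective $j$. Note that $e\in N(e)$.

**Lemma 2.3.** *For every $e\in E$ there exist an optimal solution $t(e)$ and some $h(e)\in N(e)$ with $h(e)\preceq^1t(e)\preceq^0e$. In particular, $g_j(e)\preceq^1_jt(e)$ for all $j$.*

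*Proof.* Since $S^x$ is finite, some optimal $t(e)$ satisfies $t(e)\preceq^0e$. Some $h(e)\in E$ satisfies $h(e)\preceq^1t(e)$. Hence $h(e)\in N(e)$ and $g_j(e)\preceq^0_jh(e)$. □

We fix $t(e)$ and $h(e)$ for the analysis. The algorithms know neither of them.

## 3 Deterministic Selection

For two objectives, two steps inside $E$ suffice.

**Theorem 3.1.** *For $k=2$, a valid output for $\mathrm S^{\alpha^3}$-$\mathcal O$ can be computed from an $\alpha$-Pareto set in polynomial time.*

*Proof.* Choose $e\in E$ with $e\preceq^0e_0$ such that no member of $E$ dominates $e$. Let $u=g_2(e)$.

If $e\preceq^1_2u$, we output $s=g_1(e)$. For $t=t(e)$ we have $s\preceq^1_1t$ and $s\preceq^1_2e\preceq^1_2u\preceq^1_2t$. Moreover, $t\preceq^1c$.

Otherwise we output $s=g_2(u)$. Let $t=t(u)$ and $h=h(u)$. Since $h\preceq^1_2u$ holds and $e\preceq^1_2u$ does not, $h$ is strictly better than $e$ in objective 2. As $h$ does not dominate $e$, it follows that $e\preceq^0_1h$. Therefore $s\preceq^2_1e\preceq^0_1h\preceq^1_1t$. Moreover, $s\preceq^1_2t$ and $t\preceq^0u\preceq^2c$. □

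In general, a solution that approximates all of $g_1(e),\dots,g_k(e)$ also approximates $t(e)$. If $E$ contains no such solution, then moving to a suitable $g_j(e)$ discards a constant fraction of the candidates. The counting is in the style of the halving algorithm [Lit88].

**Theorem 3.2.** *From an $\alpha$-Pareto set with $m\ge1$ members, a valid output for $\mathrm S^{\alpha^R}$-$\mathcal O$ with $R=k\lceil\log m\rceil+1$ can be computed in polynomial time.*

*Proof.* Starting with $e_0$, we construct members $e_i\preceq^{i+1}c$ and consider the sets
$$P_i=\{s\in E\mid s\preceq^{R-i}e_i\}.$$
In step $i<R$ we compute, for $1\le j\le k$,
$$Q_j=\{s\in E\mid s\preceq^{R-i-1}g_j(e_i)\}\subseteq P_i .$$
If some $s$ belongs to all $Q_j$, we output it. By Lemma 2.3, $s\preceq^{R-i}_jt(e_i)$ holds for every $j$, and $t(e_i)\preceq^{i+1}c$. So the output is valid.

Otherwise $\sum_j\#Q_j\le(k-1)\#P_i$. We choose $j$ with $\#Q_j\le(1-1/k)\#P_i$ and let $e_{i+1}=g_j(e_i)$. Then $P_{i+1}=Q_j$.

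If no step produced an output, then $(1-1/k)^k\le1/2$ would give $\#P_R\le(1-1/k)^Rm<1$. This contradicts $e_R\in P_R$. □

Let $L=L(x)$ be the least integer such that $L\ge16$ and all objective values of $x$ are below $2^L$. It is polynomially bounded in $|x|$.

**Corollary 3.3.** *Let $\mathrm D^\alpha$-$\mathcal O$ be polynomial-time solvable for some constant $\alpha$. Then for some $\gamma=L^{O(1)}$ one can solve $\mathrm S^\gamma$-$\mathcal O$ and compute clean $\gamma$-Pareto sets in polynomial time. For $k=2$ this holds with a constant $\gamma$.*

*Proof.* We may assume that $\alpha$ is rational. Compute a $2\alpha$-Pareto set by Theorem 2.1. Among members whose values have the same binary length in every objective, keep only one (the number 0 has length 0). This leaves a $4\alpha$-Pareto set $E$ with at most $(L+1)^k$ members. Theorems 3.1 and 3.2 yield the ratio $(4\alpha)^R$ with $R=3$ and $R=O(\log L)$, respectively.

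The outputs for the cost vectors $f(e)$, $e\in E$, form a clean $(4\alpha)^{2R+1}$-Pareto set. □

**Corollary 3.4.** *If $\mathrm E^{1+\varepsilon}$-$\mathcal O$ is solvable in time polynomial in the input length and $1/\varepsilon$, then so is $\mathrm S^{1+\varepsilon}$-$\mathcal O$.*

*Proof.* Let $0<\varepsilon\le1$ and $n=|x|\ge2$. Apply Theorem 3.2 with $\alpha=1+\delta$, where $\delta=\varepsilon^2/(Cn)$ for a constant $C\ge1$. Then $m\le(n/\delta)^{O(1)}$, so $R=O(\sqrt{n/\delta})$ and $\delta R=O(\varepsilon/\sqrt C)$. For large enough $C$ we obtain $\alpha^R\le\exp(\varepsilon/2)\le1+\varepsilon$. □

*Further research:* We have not determined the best exponent for $k=2$, nor the best dependence on $k$ in Theorem 3.2.

## 4 Randomized Selection

The algorithm of Theorem 3.2 protects itself against all possible locations of $h(e)$ at once. We now guess the location instead, up to a small rounding error, and try to make up for this error in later steps.

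**Theorem 4.1.** *Fix $k$ and $\delta>0$. There is a randomized polynomial-time algorithm that, given an $\alpha$-Pareto set with at most $m$ members, $m\ge16$, returns with probability at least $1-\delta$ a valid output for $\mathrm S^{\alpha^R}$-$\mathcal O$, where $R=O(\log m/\log\log m)$.*

Fix a rational $\eta$ with $0<\eta\le\delta/3$. Let $b$ be the least power of two with $b^{2k}\ge\log m$, and let
$$H=m(m+1),\qquad U=k(\lfloor\log_bH\rfloor+1),\qquad F=\lceil b^k/\eta\rceil,$$
$$T=\lceil U/\eta^2\rceil+F,\qquad R=(k+1)T.$$
We have $b^k=O(\sqrt{\log m})$ and $\log b=\Theta(\log\log m)$. Hence $R=O(\log m/\log\log m)$ and $b^{kT}=m^{O(1)}$. We may assume $R<m$, since Theorem 3.2 covers bounded $m$.

**Positions and moves.** A *position* is a pair $(e,i)$ with $e\in E$ and $0\le i\le m$. Its *score* in objective $j$ is $f_j(e)\alpha^{-i}$ if $j$ is minimized, and $-f_j(e)\alpha^i$ if $j$ is maximized. Let $r_j(e,i)\in\{1,\dots,H\}$ be the rank of this score among the distinct scores of all positions in objective $j$, in increasing order. For $i\le i'$,
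$$r_j(e',i')\le r_j(e,i)\iff e'\preceq_j^{i'-i}e.\tag{1}$$

A *move* leads from $(e,i)$ to $(v,i+1)$ for some $v\in N(e)$. Its *gain* in objective $j$ is $r_j(e,i)-r_j(v,i+1)$, which is nonnegative by (1). Let $d_j$ denote the largest gain in objective $j$ among the moves from the current position. A move with gains $a_1,\dots,a_k$ has the *type*
$$\big(\lfloor ba_j/(d_j+1)\rfloor\big)_{1\le j\le k}\in\{0,\dots,b-1\}^k.$$
If two moves from the same position have the same type, then their gains in objective $j$ differ by less than $(d_j+1)/b$. Being integers, they differ by at most $\lfloor d_j/b\rfloor$.

**Walks.** A sequence of $T$ types determines a *walk*, which starts at $(e_0,0)$ and has one round for each type. The round for type $\tau$ proceeds as follows, with ties broken by a fixed rule.

1. For every $j$ with $\lfloor d_j/b\rfloor>0$, open a *debt* of size $\lfloor d_j/b\rfloor$ in objective $j$.
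2. Make a move of type $\tau$. If there is none, make any move.
3. While some objective $j$ has an open debt of size at most the current $d_j$, make a move with gain $d_j$ in objective $j$ and close this debt.

A walk opens at most $kT$ debts and hence makes at most $R$ moves. Its *result* is the solution in its last position. A round *defaults* if one of the debts that it opened is still open at the end of the walk. A round that starts at $(e,i)$ is *correct* if $\tau$ is the type of the move to $(h(e),i+1)$.

**Lemma 4.2.** *The following holds for every walk.*

1. *At most $U$ rounds default.*
2. *If some round is correct and does not default, then the result is a valid output for $\mathrm S^{\alpha^R}$-$\mathcal O$.*

*Proof.* 1. By step 3, at the start of a round every open debt in objective $j$ exceeds $d_j$. So a new debt in objective $j$ is smaller than $1/b$ times each debt that is open in this objective. All debts are positive integers below $H$. Hence at most $\lfloor\log_bH\rfloor+1$ debts per objective are open at the end.

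2. Let this round start at $(e,i)$, and let $(s,i')$ be the last position of the walk. In each objective $j$, the move in step 2 gains at most $\lfloor d_j/b\rfloor$ less than the move to $(h(e),i+1)$. If this bound is positive, it was opened as a debt, and the later move that closes the debt gains at least this amount. No gain is negative, so $r_j(s,i')\le r_j(h(e),i+1)$ for all $j$. By (1) and Lemma 2.3,
$$s\preceq^{i'-i-1}h(e)\preceq^1t(e)\qquad\text{and}\qquad t(e)\preceq^0e\preceq^ie_0\preceq^1c.$$
The claim follows from $i+1\le i'\le R$. □

Uniformly random types would produce correct rounds, but these could be exactly the rounds that default. We avoid this by looking ahead: defaults depend only on data that the algorithm knows, and there are only polynomially many walks.

*Proof of Theorem 4.1.* A *node* is a sequence of fewer than $T$ types. We define a rule for choosing the next type at each node, by induction from long to short nodes.

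For a node $v$ of length $\ell$ and a type $\tau$, let $p(v,\tau)$ be the probability that round $\ell+1$ defaults if the sequence begins with $v\tau$ and is continued by the rule.

- If $p(v,\tau)>\eta$ for some $\tau$, then $v$ is *forced*, and the rule chooses the first such $\tau$.
- Otherwise $v$ is *free*, and the rule chooses a type uniformly at random.

There are $b^{kT}=m^{O(1)}$ walks, and all probabilities are multiples of $b^{-kT}$. So the rule can be computed exactly in polynomial time. The algorithm samples a walk by this rule and outputs its result. By Lemma 4.2.2, it can fail only in one of the following three ways.

*Fewer than $F$ free nodes are visited.* Let $X$ be the number of forced nodes that are visited. The round at a forced node defaults with conditional probability greater than $\eta$. So Lemma 4.2.1 gives $\eta\,\mathbb E[X]\le U$. The present event implies $X\ge U/\eta^2$, and by Markov's inequality it has probability at most $\eta$.

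*At least $F$ free nodes are visited, but none of their rounds is correct.* At each node exactly one type is correct. At a free node it is chosen with conditional probability $b^{-k}$. So this event has probability at most $(1-b^{-k})^F\le\exp(-1/\eta)\le\eta$.

*The first correct round at a free node defaults.* Condition on the sequence $v\tau$ of choices up to and including this round. Whether this round is the first of its kind depends only on $v\tau$. Hence it defaults with conditional probability $p(v,\tau)$, which is at most $\eta$ because $v$ is free.

The total error probability is at most $3\eta\le\delta$. □

Applying the theorem to the set $E$ from the proof of Corollary 3.3 gives the following.

**Corollary 4.3.** *If $\mathrm D^\alpha$-$\mathcal O$ is polynomial-time solvable for some constant $\alpha$, then $\mathrm S^\gamma$-$\mathcal O$ is solvable in randomized polynomial time for some $\gamma=L^{O(1/\log\log L)}$.*

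*Further research:* Theorems 3.2 and 4.1 treat error probability zero and constant error probability. The optimal trade-off between these cases remains open.

## 5 Hardness of Selection

In this section $k\ge3$ and all objectives are minimized. We isolate the property on which the lower bounds rest, verify it for $k$-KST, and then derive both bounds from one construction.

### 5.1 Problems with a Gap

An *item* is a tuple $(\varphi,d,y,z)$ that consists of a Boolean formula $\varphi$, a number $d\in\mathbb N$ in unary, and numbers $y,z\in\mathbb N$ in binary.

**Definition 5.1.** *Let $\rho>1$ be rational. A problem $\mathcal O$ has* gap $\rho$ *if from every list of items one can compute in polynomial time an instance $x$ and an integer $B\ge1$ as follows. Each solution of $x$ belongs to one entry of the list, which can be determined in polynomial time. For each entry $(\varphi,d,y,z)$:*

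- (G1) *Each of its solutions $s$ has the value $(f_1(s),y,z,0,\dots,0)$.*
- (G2) *If $\varphi$ is satisfiable, then one of its solutions has $f_1(s)\le\rho^dB$.*
- (G3) *If $\varphi$ is unsatisfiable, then all its solutions have $f_1(s)\ge\rho^{d+1}B$.*

**Proposition 5.2.**

1. *For every rational $\alpha>1$ there is a 3-objective problem $\mathcal O_\alpha$ with gap $\alpha$ such that $\mathrm E^\alpha$-$\mathcal O_\alpha$ is polynomial-time solvable.*
2. *There is some $\rho>1$ such that $k$-KST has gap $\rho$ for every $k\ge3$.*

*Proof.* 1. The instances are the lists of items. Let $\alpha=p/q$ and $B=q^{D+1}$, where $D$ is the largest $d$ in the list. An entry $(\varphi,d,y,z)$ has one trivial solution of value $(\alpha^{d+1}B,y,z)$, and one solution of value $(\alpha^dB,y,z)$ for each satisfying assignment of $\varphi$. The trivial solutions form an $\alpha$-Pareto set.

2. It suffices to treat $k=3$, since further label components can be set to 0. We use the gap version of the Steiner tree problem [BP89, ALM+98]: for some constant $\rho_0>1$, one can compute from $\varphi$ in polynomial time a connected graph $G_\varphi$ with edge weights 1 and 2, a nonempty set of terminals, and a polynomially bounded integer $B_\varphi\ge1$ with the following property. If $\varphi$ is satisfiable, then some Steiner tree has weight at most $B_\varphi$. Otherwise all Steiner trees have weight at least $\rho_0B_\varphi$.

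Fix a rational $\rho>1$ and a positive integer $\kappa$ with $(1-1/\kappa)\rho_0\ge\rho$. Let $B$ be $\kappa$ times the largest $B_\varphi$ of the list. For an entry $(\varphi,d,y,z)$ let $\mu=\lfloor\rho^dB/B_\varphi\rfloor$. Since $\rho^dB/B_\varphi\ge\kappa$,
$$\mu B_\varphi\le\rho^dB\qquad\text{and}\qquad\mu\rho_0B_\varphi\ge\rho^{d+1}B.\tag{2}$$

For each entry, take a copy of $G_\varphi$ in which an edge of weight $w$ has the label $(\mu w,0,0)$. Join a new terminal to an old terminal by an edge with label $(0,y,z)$. Let $\nu$ be the largest number of vertices in any of these graphs, and let $K=\nu(\nu+1)$. In each graph, attach to every terminal a path of at least $\nu+1$ new vertices with zero labels, using exactly $K$ new vertices in total. The instance $x$ is the disjoint union of the resulting graphs, together with $K$.

A subtree lies in one component and belongs to the corresponding entry. Suppose that it misses a terminal of this component. Then it either lies inside the path attached to that terminal or avoids this path. In the first case it has fewer than $K$ vertices, since there are at least two terminals. In the second case it has at most $\nu+K-(\nu+1)<K$ vertices.

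So every solution contains the edge labeled $(0,y,z)$ and a Steiner tree of $G_\varphi$. Conversely, every Steiner tree, together with this edge and all attached paths, is a solution. Now (G1) is clear, and (G2) and (G3) follow from (2). □

### 5.2 The Lower Bounds

In a family of formulas, call an index $a$ *critical* if $\varphi_a$ is satisfiable and all formulas with other indices are unsatisfiable. The next lemma is the familiar pruning of the self-reduction tree, as used for P-selective and membership comparable sets [Sel79, Ogi95].

**Lemma 5.3.** *Let $M(n)\ge2$ be polynomially bounded and computable in time polynomial in $n$. Consider a procedure that, for all large $n$, receives $1^n$ and $M(n)$ formulas of length at most $n$ and returns an index that is not critical. Then* SAT *can be decided in polynomial time with calls to this procedure. If the procedure runs in randomized polynomial time with error probability at most $2^{-n}$, then* NP ⊆ BPP.

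*Proof.* We use an encoding in which substituting constants for variables does not lengthen a formula. Given $\varphi$ of length $n$, we maintain a list that contains a satisfiable formula if and only if $\varphi$ is satisfiable. Initially it consists of $\varphi$.

For each variable in turn, replace every formula by its two restrictions. Then, while the list has more than $M(n)$ entries, apply the procedure to $M(n)$ of them and delete the entry that it returns. This preserves the invariant, since the deleted entry is not critical. Finally, evaluate the remaining variable-free formulas. There are at most $nM(n)$ calls, so the randomized case follows from the union bound. □

Let $\mathcal O$ have gap $\rho$. Let $b\ge2$ and $T\ge1$, and let $(\varphi_a)_{a\in\Omega}$ be a family of formulas indexed by a set of words $\Omega\subseteq\{1,\dots,b\}^T$. We arrange items in a $b$-ary tree. The first objective measures depth, and the other two encode the ancestor relation.

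Number the words of length $T$ lexicographically by $0,\dots,b^T-1$. The words with prefix $u$ form an interval $[l(u),r(u)]$. Let
$$\Gamma=\lceil\rho^T\rceil,\qquad y_u=\Gamma^{r(u)},\qquad z_u=\Gamma^{b^T-l(u)}.$$
For every $a\in\Omega$ and every word $u$ with $1\le|u|\le T$ whose last letter is $a_{|u|}$, create an entry named $(a,u)$ with the item
$$(\varphi_a,\ |u|-1,\ y_u,\ z_u).$$
Let $x$ and $B$ be given by Definition 5.1, and let $c=(B,\Gamma^{b^T},\Gamma^{b^T},0,\dots,0)$. The *word* of a solution is the second component of the name of its entry. A word $w$ *meets* $a$ if $w_i=a_i$ for some $i\le|w|$.

**Lemma 5.4.** *If $a$ is critical and $\gamma<\rho^T$, then every valid output for $\mathrm J^\gamma$-$\mathcal O$ on $(x,c)$ is a solution whose word meets $a$.*

*Proof.* By (G2), the entry $(a,a_1)$ has a solution $s_0\leftarrow c$. So a valid output is a solution $s$ with $s\overset{\gamma}{\leftarrow}c$ and $s\overset{\gamma}{\leftarrow}t$ for some optimal $t$. Let $w$ and $u$ be the words of $s$ and $t$. From $y_w\le\gamma y_u$, $z_w\le\gamma z_u$, and $\gamma<\Gamma$ we obtain $[l(w),r(w)]\subseteq[l(u),r(u)]$. Hence $u$ is a prefix of $w$.

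Assume that $w$ does not meet $a$. Then $u$ does not meet $a$ either, so there are no entries named $(a,w)$ or $(a,u)$. Thus $s$ and $t$ belong to entries with unsatisfiable formulas. By (G3),
$$\rho^{|w|}B\le f_1(s)\le\gamma B<\rho^TB,$$
and therefore $|u|\le|w|<T$.

Let $u'$ be $u$ followed by the letter $a_{|u|+1}$. By (G2) and (G3), the entry $(a,u')$ has a solution $t'$ with $f_1(t')\le\rho^{|u|}B\le f_1(t)$. The interval of $u'$ is properly contained in that of $u$. So $y_{u'}\le y_u$ and $z_{u'}\le z_u$, and one of these inequalities is strict. Hence $t'$ dominates $t$, a contradiction. □

**Theorem 5.5.** *If $\mathcal O$ has gap $\rho$, then there is some $\varepsilon>0$ such that the following holds.*

1. *For $\gamma=|x|^\varepsilon$, the notions $\mathrm J^\gamma$-$\mathcal O$ and $\mathrm S^\gamma$-$\mathcal O$ are* NP-*hard.*
2. *For $\gamma=|x|^{\varepsilon/\log\log|x|}$, neither notion is solvable in randomized polynomial time, unless* NP ⊆ BPP.

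*Proof.* It suffices to treat J, since halving $\varepsilon$ then gives the claims for S. In both parts we construct the procedure of Lemma 5.3.

1. Let $b=2$, $T=\lceil\log n\rceil$, and $\Omega=\{1,2\}^T$. The list has at most $4n^2$ entries of $O(n\log n)$ bits each. So $x$ is computable in polynomial time, and $|x|\le n^C$ for a constant $C$ and large $n$. If $C\varepsilon<\log\rho$, then $\gamma<\rho^T$.

Query the oracle on $(x,c)$. If it returns no solution, then by Lemma 5.4 no index is critical. If it returns a solution with word $w$, we return some $a\in\Omega$ with $a_i\ne w_i$ for all $i\le|w|$. By Lemma 5.4, $a$ is not critical.

2. Let $T=\lfloor\log n/\log\log n\rfloor$ and $b=2T+1$, and let $\Omega$ consist of the $b$ constant words $jj\cdots j$. For large $n$ we have $b\le\log n$ and hence $b^T\le n$. Again $x$ is computable in polynomial time and $|x|\le n^C$. If $C\varepsilon<\log\rho$, then for large $n$,
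$$\gamma\le2^{C\varepsilon\log n/\log\log n}<\rho^T.$$

Run the assumed algorithm $18n$ times independently on $(x,c)$. A run *supports* the letter $j$ if it returns a solution whose word contains $j$. Each run supports at most $T$ of the $2T+1$ letters. So some letter is supported by fewer than $9n$ runs, and we return its constant word.

Suppose that $jj\cdots j$ is critical. By Lemma 5.4, each run supports $j$ with probability at least $2/3$. By Hoeffding's inequality, fewer than $9n$ runs do so with probability at most $\exp(-2\cdot18n/36)\le2^{-n}$. Since at most one index is critical, this bounds the error probability. □

For $\mathcal O_\alpha$ the proof works with $C=4$, whatever $\alpha$ is. The lower bounds for S then hold with the ratios $\alpha^{(\log|x|)/9}$ and $\alpha^{\log|x|/(9\log\log|x|)}$, although an $\alpha$-Pareto set with at most $|x|$ members is available. So under the respective assumptions, the exponents in Theorems 3.2 and 4.1 have the optimal order in $m$ for every rational $\alpha>1$.

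### 5.3 Consequences

**Corollary 5.6.** *For 2-KST, the notion $\mathrm S^{65}$ is polynomial-time solvable. For every fixed $k\ge3$ there are constants $C,\varepsilon>0$ such that the following holds for $k$-KST, where $n=|x|$.*

1. *$\mathrm S^\gamma$ is polynomial-time solvable for $\gamma=n^C$ and* NP-*hard for $\gamma=n^\varepsilon$. The same holds for computing clean $\gamma$-Pareto sets.*
2. *$\mathrm S^\gamma$ is solvable in randomized polynomial time for $\gamma=n^{C/\log\log n}$, but not for $\gamma=n^{\varepsilon/\log\log n}$ unless* NP ⊆ BPP.
3. *If the labels are encoded in unary, then statement 1 holds with $\log n$ in place of $n$.*

*Proof.* For $k=2$, apply Theorem 3.1 to a $4.02$-Pareto set. For $k\ge3$, the upper bounds follow from Corollaries 3.3 and 4.3, where $L=O(n)$ for binary labels and $L=O(\log n)$ for unary labels. The lower bounds in 1 and 2 follow from Proposition 5.2 and Theorem 5.5.

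For the lower bound in 3, repeat the proof of Theorem 5.5.1 for formulas of length at most $\ell$, but with $T=\lfloor\frac12\log\log\ell\rfloor$. Then $\Gamma^{2^T}\le\ell$ for large $\ell$. So all labels in the proof of Proposition 5.2 are polynomial in $\ell$, while $\rho^T=(\log\ell)^{\Omega(1)}$. □

Thus $\mathrm S^\gamma$ with $\gamma=n^\varepsilon$ is both NP-hard and solvable in randomized polynomial time. This does not imply NP ⊆ BPP. The reduction relies on the validity of all of its polynomially many oracle answers, whereas Theorem 4.1 only guarantees a constant error probability per answer.

Finally, Corollary 3.4 fails for approximation schemes that are not fully polynomial, unless P = NP.

**Corollary 5.7.** *There is a 3-objective problem $\mathcal O$ such that $\mathrm E^{1+\varepsilon}$-$\mathcal O$ is polynomial-time solvable for every constant $\varepsilon>0$, while $\mathrm S^\gamma$-$\mathcal O$ is* NP-*hard for every constant $\gamma\ge1$.*

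*Proof.* An instance consists of an integer $q\ge1$ in unary and a list of items whose formulas have length at most $2^{q^2}$. Solutions and values are those of $\mathcal O_{1+1/q}$. Fix $\varepsilon$. If $q\ge1/\varepsilon$, then the trivial solutions form a $(1+\varepsilon)$-Pareto set. Otherwise the formulas have bounded length, and all solutions can be listed.

For hardness, repeat the proof of Theorem 5.5.1 with $q=\lceil\sqrt{\log n}\rceil$ and $\rho=1+1/q$. Lemma 5.4 still applies, since it only uses (G1)–(G3) for the instance at hand. The number $\rho^T\ge2^{T/q}$ tends to infinity with $n$, and so it eventually exceeds $\gamma^2$. □

*Further research:* Proposition 5.2 uses the fact that a subtree selects one component of a disjoint union. Vertex covers and traveling salesman tours have no such property. It would be interesting to know whether their 3-objective versions (with metric costs in the case of tours) admit a constant ratio for specific optima.

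## References

[ABK24] S. Aaronson, H. Buhrman, and W. Kretschmer. A qubit, a coin, and an advice string walk into a relational problem. In *Proceedings of the 15th Innovations in Theoretical Computer Science Conference*, 2024.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[BGMS12] C. Büsing, K.-S. Goetzmann, J. Matuschke, and S. Stiller. Reference point methods and approximation in multicriteria optimization. arXiv:1207.3165, 2012.

[BHR+24] C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, and D. Vanderpooten. Approximating multiobjective optimization problems: How exact can you be? *Mathematical Methods of Operations Research*, 100:5–25, 2024.

[BP89] M. Bern and P. Plassmann. The Steiner problem with edge lengths 1 and 2. *Information Processing Letters*, 32(4):171–176, 1989.

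[BZ13] B. Bauwens and M. Zimand. Linear list-approximation for short programs (or the power of a few random bits). arXiv:1311.7278, 2013.

[FGL+12] K. Fleszar, C. Glaßer, F. Lipp, C. Reitwießner, and M. Witek. Structural complexity of multiobjective NP search problems. In *LATIN 2012: Theoretical Informatics*. Springer, 2012.

[Gar05] N. Garg. Saving an epsilon: a 2-approximation for the k-MST problem in graphs. In *Proceedings of the 37th ACM Symposium on Theory of Computing*, pages 396–402, 2005.

[GRSW10] C. Glaßer, C. Reitwießner, H. Schmitz, and M. Witek. Hardness and approximability in multi-objective optimization. Technical Report TR10-031, Electronic Colloquium on Computational Complexity, 2010.

[HBR+19] A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten. One-exact approximate Pareto sets. arXiv:1908.10561, 2019.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

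[Ogi95] M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24(5):1068–1081, 1995.

[PY00] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of the 41st IEEE Symposium on Foundations of Computer Science*, 2000.

[Sel79] A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13:55–65, 1979.

[VY05] S. Vassilvitskii and M. Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science*, 348(2–3):334–356, 2005.
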